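# A Jittered Approximated-SAEM. Convergence of Bounded Runs Toward Local Maxima of Degenerate Analytic Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract—** The approximated-SAEM of Allassonnière and Chevallier is a stochastic EM algorithm for curved exponential families that samples from an approximation of the posterior distribution. Its bounded runs approach the stationary points of the likelihood, which need not be maxima. We strengthen this conclusion by changing only the sampling step: the latent variable is drawn at a randomly shifted parameter, and the shift vanishes sufficiently slowly. The resulting algorithm is still an approximated-SAEM. Under the original assumptions, with a locally uniform second moment bound, we prove that the limit set of a bounded run is almost surely a chain-stable component of the set of EM fixed points. If the likelihood has finitely many local maximum values on each compact set, as analytic likelihoods do, every limit point is a local maximum. If its superlevel sets are connected, every limit point is a global maximum. No nondegeneracy of a Hessian or of the sampling noise is required. We also show that the result fails without the shift, and that chain-stable sets can trap every approximated-SAEM. The results are asymptotic and give no useful rate.

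**Index Terms—** EM-like algorithm, stochastic approximation, degenerate saddle point, random perturbation, almost sure convergence.

## 1 Introduction

The expectation-maximization (EM) algorithm [1] requires a conditional expectation that is often unavailable. The SAEM of Delyon, Lavielle and Moulines [2] replaces it by a running average of simulated statistics. Allassonnière and Chevallier [3] allow the simulation to use any sequence of distributions that approaches the posterior. Their main result, Theorem 2.1, states that this approximated-SAEM approaches the set of stationary points of the likelihood when its statistics remain in a compact set. They also propose an oscillating temperature to avoid poor limits, with a heuristic justification.

Later work keeps stationarity as the target. This is the case for deterministic approximations of the E-step [4] and for biased Markov chain samplers [5]. For stochastic gradient methods, the Łojasiewicz inequality gives a single limit point [6], [7], which may be a saddle point.

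To pass from stationary points to maxima, [3] refers to the additional nondegeneracy conditions of [2]. The underlying theory of avoidance of traps [8], [9], [10], [11] uses an instability of the mean field, typically an eigenvalue with positive real part, and a noise that excites it. Some restriction is necessary, since a stochastic approximation can converge to an inflection point [12]. Third-order methods escape certain degenerate saddle points, using higher derivatives [13]. Annealing [14] reaches global optima in probability, but it relies on continuing large excursions, which an approximated-SAEM does not make.

We show that the freedom left in the sampling step is enough to remove the nondegeneracy conditions. Given any approximated-SAEM, we sample at $\theta_{k-1}+u_k$ instead of $\theta_{k-1}$. The *jitter* $u_k$ can be drawn in advance, is as small as desired, and tends to zero slowly. It requires no likelihood evaluation, no derivative and no additional latent sample. If the likelihood has finitely many local maximum values on compact sets, bounded runs then accumulate only at local maxima. They also leave every plateau of local maxima from which a higher value can be reached without descending.

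The closest idea is due to Ruelle [15], who showed that small random perturbations of a dynamical system select attractors defined through pseudo-orbits. Pseudo-orbits are also the basis of Benaïm's analysis of stochastic approximation [16], and querying at a perturbed point is familiar from randomized smoothing [17]. Three further points are needed here. The perturbation must vanish along a single run. Its schedule should not depend on the unknown landscape. Finally, it acts only through the posterior mean, whose derivative may have any rank.

Section 2 presents the algorithm, the convergence theorem, a Markov chain version and a converse. Section 3 treats Gaussian mixtures and a unimodal model in which both the SAEM and the tempering-SAEM can fail.

## 2 Maximum Likelihood Estimation through a Jittered EM-Like Algorithm

The observation $y$ is fixed. The complete likelihood $q(y,z;\theta)$ is integrable in $z\in\mathcal Z$ with respect to a $\sigma$-finite measure $\mu$. We write $q(z|y;\theta)$ for the posterior density, and set
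$$\ell(\theta)=\log\int q(y,z;\theta)\,d\mu(z),\qquad \mathcal L=\{\theta\in\Theta:\nabla\ell(\theta)=0\}.$$
The closed $r$-neighborhood of a set $A$ is denoted by $A^r$.

### 2.1 A Jittered Version of the Approximated-SAEM

#### 2.1.1 Curved Exponential Family

The model assumptions are those of [2], [3].

**(M1)** The set $\Theta\subset\mathbb R^{n_\theta}$ is open, and $q(y,z;\theta)=\exp L(S(z),\theta)$, where $L(s,\theta)=-\psi(\theta)+\langle s,\phi(\theta)\rangle$. The statistic $S$ is integrable under every posterior. An open set $\mathcal S\subset\mathbb R^{n_s}$ contains the convex hull of $S(\mathcal Z)\cup\{s_0\}$, where $s_0$ is the initial statistic.

**(M2)** The maps $\psi$ and $\phi$ are $C^2$.

**(M3)** The map $\bar s(\theta)=\int S(z)q(z|y;\theta)\,d\mu(z)$, from $\Theta$ to $\mathcal S$, is $C^1$.

**(M4)** The function $\ell$ is $C^1$, and the observed likelihood can be differentiated under the integral sign.

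**(M5)** There is a $C^1$ map $\hat\theta:\mathcal S\to\Theta$ such that $\hat\theta(s)$ maximizes $L(s,\cdot)$.

Let $(\gamma_k)$ be step sizes and let $\tilde q_k(\cdot\,;\theta)$ be probability densities. Starting from $\theta_0=\hat\theta(s_0)$, the *jittered approximated-SAEM* iterates three steps.

**S-step:** Set $\vartheta_k=\theta_{k-1}+u_k$ if this point lies in $\Theta$, and $\vartheta_k=\theta_{k-1}$ otherwise. Draw $\tilde z_k$ from $\tilde q_k(\cdot\,;\vartheta_k)$.

**SA-step:** Set $s_k=s_{k-1}+\gamma_k(S(\tilde z_k)-s_{k-1})$.

**M-step:** Set $\theta_k=\hat\theta(s_k)$.

The choice $u_k=0$ gives the algorithm of [3]. Our jitter depends on decreasing radii $\varepsilon_m>0$ and on positive integers $N_m$. Iterations are grouped into consecutive *blocks*, and blocks into consecutive *stages* $m=1,2,\dots$

- A block of stage $m$ ends as soon as the sum of its step sizes reaches $\varepsilon_m$.
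- At the start of the block, a vector is drawn uniformly in the ball of radius $\varepsilon_m$ centered at $0\in\mathbb R^{n_\theta}$. It serves as $u_k$ throughout the block.
- If the block ends at an iteration $k\ge N_m$, a coin is tossed. With probability $1/N_m$, stage $m$ ends.

Each of these draws uses fresh randomness. We write $k_m$ for the last iteration of stage $m$. When $\sum\gamma_k=\infty$, every $k_m$ is almost surely finite, and $k_m\ge N_m$.

#### 2.1.2 Convergence Toward Local Maxima

Set $\tilde s_k(\theta)=\int S\,\tilde q_k(\cdot\,;\theta)\,d\mu$. We use the following assumptions.

**(SAEM1)** $\gamma_k\in(0,1]$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

**(SAEM2)** The set $\ell(\mathcal L)$ has empty interior.

**(SAEM3)** Given all the jitters and coins, and the earlier latent draws, $\tilde z_k$ has density $\tilde q_k(\cdot\,;\vartheta_k)$.

**(SAEM4)** For every compact $\mathcal K\subset\Theta$, $\sup_k\sup_{\theta\in\mathcal K}\int|S|^2\tilde q_k(\cdot\,;\theta)\,d\mu<\infty$.

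**(A)** For every compact $\mathcal K\subset\Theta$, $b_k(\mathcal K):=\sup_{\mathcal K}|\tilde s_k-\bar s|\to0$.

Condition (SAEM2) is what [3] deduces from its smoothness assumption through Sard's theorem. It holds when $\ell$ is $C^{n_\theta}$. The moment condition is stated pointwise in [3], but the martingale argument there uses a uniform bound such as (SAEM4).

The jitter is tuned as follows.

**(J1)** $\varepsilon_{m+1}/\varepsilon_m\to0$ and $\varepsilon_m^{n_s+1}\log N_m\to\infty$.

**(J2)** $\sum_{k\ge N_m}\gamma_k^2=o(\varepsilon_m^2)$, and $\sup_{k\ge N_m}b_k(\mathcal K)=o(\varepsilon_m)$ for every compact $\mathcal K\subset\Theta$.

These two conditions restrict neither the model nor the sequences $\gamma$ and $\tilde q$. Indeed, choose the radii and an exhaustion $(\mathcal K_m)$ of $\Theta$ by compact sets. It suffices to take $N_m\ge\exp(\varepsilon_m^{-n_s-2})$ so large that the two quantities in (J2), with $\mathcal K=\mathcal K_m$, are at most $\varepsilon_m^3$. If $\gamma_k=k^{-a}$ with $1/2<a\le1$, and $b_k(\mathcal K)=O(1/\log k)$ for every $\mathcal K$, one can always use
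$$\varepsilon_m=\varepsilon_1/m!,\qquad N_m=\lceil\exp(\varepsilon_m^{-n_s-2})\rceil,\tag{1}$$
with any $\varepsilon_1>0$.

Since $u_k\to0$, the shifted densities satisfy (A) as well. Conditionally on the jitter, the algorithm is therefore an approximated-SAEM in the sense of [3].

We describe its limits with two notions. A **summit** of height $c$ is a nonempty set $A$, closed in $\Theta$, such that $\ell=c$ on $A$ and $\ell<c$ on $U\setminus A$ for some open set $U\supset A$. Let $\mathcal M$ be the union of all summits. Every point of $\mathcal M$ is a local maximizer. The converse fails, for example in the interior of a flat part of an otherwise increasing function.

Next, set
$$h(s)=\bar s(\hat\theta(s))-s,\qquad f=\ell\circ\hat\theta,\qquad \mathcal E=\{s\in\mathcal S:h(s)=0\}.$$
Thus $\mathcal E$ is the set of fixed points of the EM in the space of statistics. A **$\delta$-orbit** is an absolutely continuous path $x$ with $|\dot x-h(x)|\le\delta$ almost everywhere. A nonempty compact set $\Gamma\subset\mathcal E$ is **chain-stable** if, for every $r>0$, there is $\delta>0$ such that all $\delta$-orbits starting in $\Gamma$ remain in $\Gamma^r$.

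Finally, let $\mathcal B$ be the event that $(s_k)$ stays in a compact subset of $\mathcal S$. Assumption (B) of [3] is $\mathbb P(\mathcal B)=1$.

**Theorem 2.1** (Convergence of the jittered approximated-SAEM). *Assume (M1–5), (SAEM1–4), (A) and (J1–2). Let $\Gamma$ be the set of limit points of $(s_k)$. Almost surely on $\mathcal B$, the following statements hold.*

1. *The set $\Gamma$ is a chain-stable connected component of $\mathcal E$, and $\ell(\theta_k)$ converges. The limit set $\hat\theta(\Gamma)$ of $(\theta_k)$ is contained in $\mathcal L$ and meets the closure of $\mathcal M$.*

2. *Assume in addition:*

   **(F)** *The function $\ell$ takes finitely many values on $\mathcal M\cap\mathcal K$, for every compact $\mathcal K\subset\Theta$.*

   *Then $\hat\theta(\Gamma)$ is contained in a summit. In particular, every limit point of $(\theta_k)$ is a local maximizer of $\ell$, and*
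$$\lim_{k\to\infty}d(\theta_k,\mathcal M)=0.$$

3. *If all the sets $\{\ell\ge c\}$ are connected, then $\ell(\theta_k)\to\max_\Theta\ell$.*

The conclusion of [3] is $d(\theta_k,\mathcal L)\to0$. Here the stationary points may be non-isolated, the Hessian may vanish, and the covariance of $S$ may be singular.

Condition (F) follows from the finiteness of the critical values on compact sets, a condition used for the Monte Carlo EM in [18]. A real analytic function has finitely many critical values on every compact set [19]. Hence (SAEM2) and (F) both hold when $\ell$ is analytic. The condition in part 3 is related to the absence of spurious valleys studied in [20], and it allows non-global local maxima.

The proof uses two deterministic lemmas, stated and proved in Appendix A. Its idea is that any escape route from $\Gamma$ can be shortened to a length that we control, and that the jitter eventually steers the algorithm along it.

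*Proof.* By a countable exhaustion, it suffices to work on $\mathcal B_K=\{s_k\in K\text{ for all }k\}$ for a fixed compact $K\subset\mathcal S$. Choose $\rho>0$ such that $K^\rho\subset\mathcal S$ and $\mathcal K:=\hat\theta(K^\rho)^\rho\subset\Theta$.

In Steps 1–5, we replace $\hat\theta$ and $\bar s$ in our formulas by compactly supported $C^1$ maps on the whole space that agree with them on $K^\rho$ and $\mathcal K$, respectively. This does not change $h$ on $K^\rho$. Let $\Lambda\ge1$ be a common Lipschitz constant for $\hat\theta$, $\bar s$ and $h$. Let $D\supset K$ be a closed ball centered at $0$, of radius at least $1+\sup|\bar s|$. Along a $1$-orbit,
$$\tfrac12\tfrac{d}{dt}|x|^2\le|x|\,(1+\sup|\bar s|-|x|),$$
so $1$-orbits starting in $D$ stay in $D$ and have bounded speed.

*Step 1: the sampling error.* Fix $m_0$ with $\varepsilon_{m_0}\le\rho$. When $k>k_{m_0}$ and $s_0,\dots,s_{k-1}\in K$, set
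$$e_k=S(\tilde z_k)-\tilde s_k(\vartheta_k),\qquad r_k=\tilde s_k(\vartheta_k)-\bar s(\vartheta_k).$$
Otherwise set both to zero. Then $|r_k|\le b_k(\mathcal K)$. Conditionally on the jitters and coins, $(e_k)$ is a martingale difference sequence with bounded conditional variance. Thus $\Delta_k=\sum_{i>k}\gamma_ie_i$ exists and tends to zero almost surely. Doob's inequality gives
$$\mathbb E\sup_{k\ge n}|\Delta_k|^2\le C\sum_{k\ge n}\gamma_k^2.$$
By (J2), there is a deterministic sequence $\eta_m\to0$ such that
$$\mathbb P(\mathcal B_K\setminus\Omega_m)\to0,\qquad\text{where }\ \Omega_m=\Big\{\sup_{k\ge N_m}|\Delta_k|\le\eta_m\varepsilon_m\Big\}.\tag{2}$$
On $\Omega_m$, we have the deterministic bound
$$\sup_{k\ge N_m}\big(|\Delta_k|+|r_k|+\gamma_k\big)=o(\varepsilon_m).\tag{3}$$

On $\mathcal B_K$, for $k>k_{m_0}$,
$$s_k+\Delta_k=s_{k-1}+\Delta_{k-1}+\gamma_k\big[\bar s(\hat\theta(s_{k-1})+u_k)-s_{k-1}+r_k\big].\tag{4}$$
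Put $t_k=\sum_{i\le k}\gamma_i$, and let $X$ be the piecewise affine path with $X(t_k)=s_k+\Delta_k$. By (4), on $(t_{k-1},t_k)$,
$$|\dot X-h(X)|\le C\big(|u_k|+|r_k|+|\Delta_{k-1}|+\gamma_k\big).\tag{5}$$

*Step 2: the limit set consists of fixed points.* The right side of (5) tends to zero. The limit set of $X$ is $\Gamma$, which is therefore compact and connected.

Suppose that $\liminf f(s_k)<\limsup f(s_k)$. By (SAEM2), some number strictly between them lies outside $\ell(\mathcal L)$. By Lemma A.1(d), $f(X(t))$ cannot cross this number downward at large times. This is a contradiction. Hence $f(s_k)$ converges to a number $c$, and $f=c$ on $\Gamma$.

By (5) and the Arzelà–Ascoli theorem applied to time shifts of $X$, every point of $\Gamma$ lies on a solution $x:\mathbb R\to\Gamma$ of $\dot x=h(x)$. Lemma A.1(b) gives $x(t)=\sigma+e^{-t}w$, and boundedness forces $w=0$. So $\Gamma\subset\mathcal E$. By Lemma A.1(a), $\hat\theta(\Gamma)\subset\mathcal L$.

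*Step 3: attempts to reach a target.* Fix an open ball $O$ with rational center and radius, and a large $m>m_0$. Write
$$\varepsilon=\varepsilon_m,\qquad \kappa=\frac1{10\Lambda^2},\qquad p=\kappa^{n_\theta}.$$
Let $G$ be the set of points of $D$ from which some $\kappa\varepsilon$-orbit reaches $O$. Choose a finite $\kappa\varepsilon$-net $G_0\subset G$ of $G$. Call a point *good* if it lies within $\kappa\varepsilon$ of $G_0$. Every point of $G$ is good.

By Lemma A.2, we can attach to each point of $G_0$ a $2\kappa\varepsilon$-orbit that starts there and reaches $O$ within time $C_0(\kappa\varepsilon)^{-n_s}$. Continue it afterwards as a solution of $\dot x=h(x)$. Set
$$R=\lceil C_0(\kappa\varepsilon)^{-n_s}/\varepsilon\rceil .$$

We now define *attempts*. They serve only in the analysis and do not affect the algorithm. An attempt starts at the end of a block of stage $m$, at iteration $n$ and before the coin toss, whenever:

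- $n\ge N_m$ and $s_n$ is good;
- no attempt is in progress, and none has succeeded in this stage.

Take the first point of $G_0$ within $\kappa\varepsilon$ of $s_n$. Let $x$ be its attached orbit, and put
$$x_k=x(t_k-t_n),\qquad g_k=\hat\theta(s_k)-\hat\theta(x_k).$$
The attempt occupies the next $R$ blocks. It is *interrupted* if one of the $R$ coins preceding these blocks ends the stage.

Consider a block of the attempt that begins after iteration $j$. Call it a *hit* if its jitter lies within $\kappa\varepsilon$ of the projection of $-g_j$ on the closed ball of radius $\varepsilon/2$ centered at $0$. Call it a *miss* otherwise. The projection is known before the jitter is drawn, so a hit has conditional probability $p$. The attempt *succeeds* if it completes $R$ hits.

Given its start, an attempt records no miss with probability at least $p^R$. In that case it succeeds or is interrupted, so it is the last attempt of the stage. The expected number of attempts is thus at most $p^{-R}$. Each is interrupted with conditional probability at most $R/N_m$. The event $F_m(O)$ that an attempt of stage $m$ is interrupted therefore satisfies
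$$\mathbb P(F_m(O))\le Rp^{-R}/N_m\longrightarrow0,\tag{6}$$
because $R=O(\varepsilon_m^{-n_s-1})=o(\log N_m)$.

By construction, if $s_{k_m}$ is good and $F_m(O)$ does not occur, then an attempt has succeeded in stage $m$.

*Step 4: a successful attempt approaches the target.* Consider a successful attempt on $\mathcal B_K\cap\Omega_m$. All the error terms below are uniform and deterministic as $m\to\infty$. The points $x_k$ satisfy
$$x_k=(1-\gamma_k)x_{k-1}+\gamma_k\big[\bar s(\hat\theta(x_{k-1}))+w_k\big],\qquad |w_k|\le2\kappa\varepsilon+C\gamma_k.$$
Set $d_k=s_k+\Delta_k-x_k$. Subtracting from (4) gives
$$d_k=(1-\gamma_k)d_{k-1}+\gamma_ka_k,\tag{7}$$
where
$$a_k=\bar s(\hat\theta(s_{k-1})+u_k)-\bar s(\hat\theta(x_{k-1}))+\Delta_{k-1}+r_k-w_k.$$
By (3),
$$|a_k|\le\Lambda|u_k+g_{k-1}|+2\kappa\varepsilon+o(\varepsilon).\tag{8}$$

We prove by induction that $|d_k|\le4\Lambda\kappa\varepsilon$ throughout the attempt, for large $m$. At the start, $|d_n|\le\kappa\varepsilon+o(\varepsilon)$. Assume the bound up to $k-1$, and let the block containing $k$ begin after iteration $j$. For $j\le i\le k-1$,
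$$|g_i|\le4\Lambda^2\kappa\varepsilon+o(\varepsilon)\le\varepsilon/2.$$
The projection in Step 3 is therefore inactive, and the hit gives $|u_k+g_j|\le\kappa\varepsilon$.

Moreover, $t_{k-1}-t_j<\varepsilon$, and (8) gives $a_i=O(\varepsilon)$ for $j<i\le k-1$. Hence
$$d_{k-1}-d_j=O(\varepsilon^2),\qquad x_{k-1}-x_j=O(\varepsilon).$$
The Jacobian $\partial\hat\theta$ is uniformly continuous, so
$$g_i=\partial\hat\theta(x_j)\,d_i+o(\varepsilon)\qquad\text{for }i\in\{j,k-1\}.$$
It follows that $g_{k-1}-g_j=o(\varepsilon)$. Now (8) yields
$$|a_k|\le(\Lambda+2)\kappa\varepsilon+o(\varepsilon)\le4\Lambda\kappa\varepsilon.$$
The convex combination (7) completes the induction.

The attempt lasts for a time at least $R\varepsilon$, so $x$ visits $O$ during it. Consequently, for large $m$,
$$d(s_k,O)\le\varepsilon_m\quad\text{for some }k\ge N_m.\tag{9}$$

*Step 5: chain stability.* By (2), (6) and Fatou's lemma, almost surely on $\mathcal B_K$, the event $\Omega_m\setminus F_m(O)$ occurs for infinitely many $m$. This holds simultaneously for all rational balls $O$.

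Suppose that $\Gamma$ is not chain-stable. For some $r\in(0,\rho)$ and every $\delta>0$, a $\delta$-orbit in $\Gamma^r$ then joins $\Gamma$ to a point at distance $r$ from $\Gamma$. These endpoints have an accumulation point as $\delta\to0$. Hence there is a rational ball $O$, with $\overline O\cap\Gamma=\varnothing$, that is reached from $\Gamma$ by a $\delta$-orbit for every $\delta>0$.

Take a large $m$ for which $\Omega_m\setminus F_m(O)$ occurs. Let $x^*\in\Gamma$ be the starting point of a $\kappa\varepsilon_m$-orbit that reaches $O$. After iteration $k_m$, all jitters have norm at most $\varepsilon_{m+1}=o(\varepsilon_m)$. By (3) and (5), $X$ is an $o(\varepsilon_m)$-orbit on $[t_{k_m},\infty)$.

Choose $t\ge t_{k_m}+2$ with $|X(t)-x^*|\le\varepsilon_m^2$. Add to $X$ affine corrections of size $o(\varepsilon_m)$ on the first and last unit intervals of $[t_{k_m},t]$. Since $h$ is Lipschitz, this gives an $o(\varepsilon_m)$-orbit from $s_{k_m}$ to $x^*$. Thus $s_{k_m}\in G$ for large $m$.

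By Step 3, an attempt has succeeded, so (9) holds. This happens for infinitely many $m$, which gives $\overline O\cap\Gamma\ne\varnothing$, a contradiction. Hence $\Gamma$ is chain-stable.

*Step 6: from chain stability to summits.* We return to the original maps. Fix $r\in(0,\rho)$, and take $\delta$ from the definition of chain stability. Let $W\subset\Gamma^r$ be the set of points reached from $\Gamma$ by $\delta$-orbits. Both $W$ and the compact set $\overline W$ are forward invariant under $\dot x=h(x)$.

In a sufficiently small ball around a zero of $h$, every segment traversed in unit time is a $\delta$-orbit. Therefore
$$\overline W\cap\mathcal E\subset\operatorname{int}W.\tag{10}$$
So $W\cap\mathcal E$ is open and closed in $\mathcal E$. The connected component of $\mathcal E$ containing $\Gamma$ thus lies in $\Gamma^r$ for every small $r$, and equals $\Gamma$.

Let $c_r=\max_{\overline W}f$. By Lemma A.1(a), $f$ is constant along the forward solution starting at a maximizer. By Lemma A.1(b), this solution converges to a point $\sigma_r\in\overline W\cap\mathcal E$, with $f(\sigma_r)=c_r$. Define
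$$A_r=\{\theta\in\Theta:\ \ell(\theta)\ge c_r,\ \bar s(\theta)\in\overline W\}.$$
This set is closed in $\Theta$ and contains $\hat\theta(\sigma_r)$. For $\theta\in A_r$, Lemma A.1(c) gives
$$c_r\le\ell(\theta)\le f(\bar s(\theta))\le c_r.$$
Thus $\ell(\theta)=c_r$, and the equality case gives $\bar s(\theta)\in\mathcal E$. By (10), the open set $U=\bar s^{-1}(\operatorname{int}W)$ contains $A_r$. By definition, $\ell<c_r$ on $U\setminus A_r$. So $A_r$ is a summit.

As $r\to0$, the points $\hat\theta(\sigma_r)\in\mathcal M$ approach $\hat\theta(\Gamma)$, and $c_r\to c$. This completes part 1.

Under (F), $c_r=c$ for small $r$. Since $\bar s(\hat\theta(s))=s$ on $\Gamma$, we obtain $\hat\theta(\Gamma)\subset A_r$. This proves part 2.

A summit of height $c'$ is open and closed in $\{\ell\ge c'\}$. If that set is connected, the two coincide, and $c'=\max\ell$. Under the assumption of part 3, all summits therefore have maximal height. Then (F) holds, and part 2 gives the result. □

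### 2.2 A Markov Chain Version

The independent draw can be replaced by one transition of a kernel $P_{k,\theta}$ with invariant density $\tilde q_k(\cdot\,;\theta)$. We use the Poisson equation method of [21].

**(MC)** The sequence $(\gamma_k)$ is nonincreasing. Given all the jitters and coins, and the earlier latent draws, $\tilde z_k$ has law $P_{k,\vartheta_k}(\tilde z_{k-1},\cdot)$. There are measurable solutions of
$$\hat S_{k,\theta}-P_{k,\theta}\hat S_{k,\theta}=S-\tilde s_k(\theta).$$
For each compact $\mathcal K\subset\Theta$, there are a measurable function $V:\mathcal Z\to[1,\infty)$ and constants $C$ and $\lambda\in(0,1)$ such that, for all $k$ and all $\theta,\theta'\in\mathcal K$,
$$|S|+|\hat S_{k,\theta}|\le CV,\qquad P_{k,\theta}V^2\le\lambda V^2+C,$$
$$|P_{k+1,\theta'}\hat S_{k+1,\theta'}-P_{k,\theta}\hat S_{k,\theta}|\le CV\,(|\theta'-\theta|+\gamma_k).$$

**Proposition 2.2.** *Theorem 2.1 remains true when (MC) replaces (SAEM3–4).*

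*Proof.* The law of the sampling error was used only to obtain the convergence of $\sum\gamma_ke_k$ on $\mathcal B_K$ and the estimate (2). Condition on the jitters, the coins and the run up to $k_{m_0}$. Constants may depend on this conditioning. Discard the trajectory once $s_k$ leaves $K$. The drift inequality bounds the second moments of $V(\tilde z_k)$ up to that exit, uniformly in $k$.

Put $v_n^2=\sum_{k\ge n}\gamma_k^2$ and $\nu_k=P_{k+1,\vartheta_{k+1}}\hat S_{k+1,\vartheta_{k+1}}(\tilde z_k)$, so that $|\nu_k|\le CV(\tilde z_k)$. Then
$$e_k=\big[\hat S_{k,\vartheta_k}(\tilde z_k)-\nu_{k-1}\big]+\big[\nu_{k-1}-\nu_k\big]+\zeta_k,$$
$$|\zeta_k|\le CV(\tilde z_k)^2\big(\gamma_k+|u_{k+1}-u_k|\big).$$
For each of the three terms, the series weighted by $\gamma_k$ converges on $\mathcal B_K$, and the supremum of its tails after $n$ has expectation $O(v_n)$ on that event.

- The first term is a martingale difference, and Doob's inequality applies.
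- For the second, summation by parts gives the tail $\gamma_{k+1}\nu_k-\sum_{i>k}(\gamma_i-\gamma_{i+1})\nu_i$. Bound the supremum of the first part by $(\sum_{k\ge n}\gamma_k^2|\nu_k|^2)^{1/2}$. The second part contributes $O(\gamma_n)$.
- For the third, the jitter changes only at the end of a block, by at most twice the sum of that block's step sizes. Since $\gamma$ is nonincreasing, $\sum_{k\ge n}\gamma_k|u_{k+1}-u_k|\le2\varepsilon_1\gamma_n+2v_n^2$.

By (J2), $\mathbf 1_{\mathcal B_K}\sup_{k\ge N_m}|\Delta_k|/\varepsilon_m$ tends to zero in conditional probability, hence in probability. This gives (2). □

### 2.3 The Sets That Cannot Be Escaped

The sets left by Theorem 2.1 can trap the algorithm for every admissible choice of $\tilde q$. Part (b) below is a form of the classical trapping property of attractors [16, Section 7].

**Proposition 2.3.** *Assume (M1–5), (SAEM1–4) and (A), and take $u_k=0$.*

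*(a) If $A$ is a compact summit on which $\hat\theta(\bar s(\theta))=\theta$, then $\bar s(A)$ is chain-stable.*

*(b) Let $\Gamma$ be chain-stable and let $r>0$. There is $r'>0$ such that a run started at iteration $n$ in $\Gamma^{r'}$ stays forever in $\Gamma^r$ with probability tending to one as $n\to\infty$, uniformly in its starting point.*

*Proof.* (a) Let $c$ and $U$ be as in the definition of a summit, and set $\Gamma=\bar s(A)\subset\mathcal E$. Suppose that $\Gamma$ is not chain-stable. For some small $r$ with $\hat\theta(\Gamma^r)\subset U$, there are $\delta_i$-orbits in $\Gamma^r$, with $\delta_i\to0$, that start in $\Gamma$ and end at distance $r$ from it. Let them end at time $0$, and extend them backward as constants.

A subsequence converges locally uniformly to a bounded solution $x$ on $(-\infty,0]$. Lemma A.1(d), applied at noncritical levels increasing to $c$, gives $f(x)\ge c$. Hence $\hat\theta(x)\in A$ and $f(x)=c$. By Lemma A.1(b) and boundedness, $x$ is constant and equals $\bar s(\hat\theta(x))\in\Gamma$. This contradicts $d(x(0),\Gamma)=r$.

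(b) We may assume $K=\Gamma^r\subset\mathcal S$. Choose $\delta$ so that $\delta$-orbits from $\Gamma$ remain in $\Gamma^{r/2}$. Apply Step 1 from iteration $n$. Then $\sup_{k\ge n}|\Delta_k|\to0$ in probability, uniformly in the starting point.

If $r'$ and this supremum are small, a segment from $\Gamma$ to $X(t_n)$ is a $\delta$-orbit. For large $n$, (5) shows that $X$ is also a $\delta$-orbit, up to and including the first exit of $(s_k)$ from $K$. So $X$ remains in $\Gamma^{r/2}$. If also $\sup_{k\ge n}|\Delta_k|<r/2$, this exit cannot occur. □

## 3 Applications

The tempering-SAEM of [3] uses $\tilde q_k(\cdot\,;\theta)\propto q(\cdot|y;\theta)^{1/T_k}$, with $T_k>0$ and $T_k\to1$. The oscillating schedule proposed there satisfies $T_k=1+O(1/k)$. When $\mathcal Z$ is finite, (SAEM4) is immediate and $b_k(\mathcal K)=O(|T_k-1|)$.

### 3.1 Multivariate Gaussian Mixture Models

Consider a finite Gaussian mixture with unknown positive weights $\alpha_j$, means $c_j$ and covariance matrices $\Sigma_j$. For a point $y_i$, write $\bar y_i=(1,y_i^\top)^\top$. The sufficient statistics are
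$$S_j(z)=\sum_i\mathbf 1_{\{z_i=j\}}\bar y_i\bar y_i^\top.$$
Let $\phi_j(\theta)$ be the symmetric matrix representing the quadratic polynomial $\log(\alpha_j\mathcal N(\cdot\,;c_j,\Sigma_j))$. We add the conjugate log-prior $-\psi(\theta)=\sum_j\langle S_j^0,\phi_j(\theta)\rangle$, where the $S_j^0$ are arbitrary positive definite matrices. The function $\ell$ is then the penalized log-likelihood.

**Corollary 3.1.** *Let $\gamma_k=k^{-a}$ with $1/2<a\le1$, let $T_k=1+O(1/\log k)$, and use the jitter (1). For every dataset and every $s_0$ whose components are positive semidefinite, the jittered tempering-SAEM stays in a compact set. Almost surely, all its limit points lie in one summit of $\ell$.*

*Proof.* Let $\mathcal S$ be the open convex set on which all the matrices
$$s_j+S_j^0=\begin{pmatrix}n_j&v_j^\top\\ v_j&Q_j\end{pmatrix}$$
are positive definite. The M-step is
$$\alpha_j=\frac{n_j}{\sum_in_i},\qquad c_j=\frac{v_j}{n_j},\qquad \Sigma_j=\frac{Q_j}{n_j}-c_jc_j^\top .$$
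All the maps in (M1–5) are analytic, so (SAEM2) and (F) hold. The statistics remain in the convex hull of the finite set $S(\mathcal Z)\cup\{s_0\}$, which is compact in $\mathcal S$. Theorem 2.1 applies. □

### 3.2 A Unimodal Likelihood That Traps the Tempering-SAEM

The next example shows that parts 2 and 3 of Theorem 2.1 are false without the jitter. Its mechanism is that of Pemantle's touchpoints [12].

Take $\Theta=\mathcal S=\mathbb R$, $\mathcal Z=\{-\sqrt2,\sqrt2\}$ and
$$q(y,z;\theta)=e^{\theta z-\theta^2/2},\qquad \mu(\{\pm\sqrt2\})=e^{\pm\beta},\qquad \beta=\sqrt2-\operatorname{artanh}(1/\sqrt2).$$
Up to a constant factor, this is the location model of a two-component Gaussian mixture, with one observation. Here $\hat\theta(s)=s$ and
$$\ell'(s)=h(s)=\sqrt2\tanh(\sqrt2\,s+\beta)-s.$$
We have $h(-1)=h'(-1)=0$, and $h'$ is successively negative, positive and negative. So $h$ has exactly one other zero $\theta^*>-1$. The likelihood increases strictly up to $\theta^*$ and decreases strictly afterwards. In particular, $-1$ is not a local maximizer.

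**Proposition 3.2.** *In this model, let $\gamma_k=1/k$ and $T_k=1+O(1/k)$, which includes the SAEM. Without jitter, $\theta_k\to-1$ with positive probability. With the jitter (1), $\theta_k\to\theta^*$ almost surely.*

*Proof.* The statistics are bounded, so the second assertion follows from part 3 of Theorem 2.1.

For the first, fix a large $n$. With positive probability, the first $n$ draws all equal $-\sqrt2$, and then $s_n=-\sqrt2$. Condition on this event. For $l\ge n$, Doob's inequality gives
$$\mathbb P\Big(\sup_{k\ge l}|\Delta_k|>(2l)^{-1/4}\Big)\le Cl^{-1/2}.$$
Sum over $l=n,2n,4n,\dots$ For large $n$, with probability at least $1/2$, we have $|\Delta_k|\le k^{-1/4}$ for all $k\ge n$. On this event, $x_k=s_k+\Delta_k$ satisfies
$$x_k\le x_{k-1}+h(x_{k-1})/k+Ck^{-5/4}.$$

We claim that $x_k\le-1-k^{-1/5}$ for all $k\ge n$. This holds at $k=n$ when $n$ is large. The map $x\mapsto x+h(x)/k$ is nondecreasing, and $h(x)\le C(x+1)^2$. The claim at $k-1$ therefore gives
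$$x_k\le-1-(k-1)^{-1/5}+C'k^{-7/5}+Ck^{-5/4}\le-1-k^{-1/5}.$$
The last inequality holds for large $n$ because $(k-1)^{-1/5}-k^{-1/5}\ge k^{-6/5}/5$.

Hence $\limsup s_k\le-1$. Steps 1–2 of the main proof also apply with $u_k=0$, and show that all limit points are zeros of $h$. So $s_k\to-1$. □

### 3.3 Discussion and Perspective

For bounded runs under (F), a vanishing jitter replaces the stationary set in the theorem of [3] by the union of the summits. This is possible for all the step sizes and approximations allowed by (SAEM1), (SAEM4) and (A). Proposition 3.2 shows that some change to the algorithm is necessary. Proposition 2.3 shows that no approximated-SAEM satisfying these assumptions is guaranteed to leave a compact summit of EM fixed points once it arrives near it late in the run.

The result has three limitations. The stages required by (J1) are exponentially long in a power of $1/\varepsilon_m$, so (1) is not a practical tuning rule. We do not know whether polynomial lengths suffice for analytic models. Next, when the limiting component is a continuum, the iterates accumulate on all of it, although their likelihood converges. Finally, the compactness event concerns the jittered run. It is automatic when the closed convex hull of $S(\mathcal Z)\cup\{s_0\}$ is compact in $\mathcal S$, as in Section 3, and must be checked separately otherwise.

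## Appendix A. Two Deterministic Lemmas

Part (a) of the first lemma is the Lyapunov property of [2, Lemma 2]. Part (c) is the monotonicity of the EM [1].

**Lemma A.1.** *Assume (M1–5).*

*(a) We have $\langle\nabla f(s),h(s)\rangle\ge0$, with equality if and only if $\hat\theta(s)\in\mathcal L$.*

*(b) If $f$ is constant along a solution of $\dot x=h(x)$ on an interval, then $\bar s(\hat\theta(x(t)))$ is a constant $\sigma$, and $x(t)=\sigma+e^{-t}w$ for some vector $w$.*

*(c) We have $\ell(\theta)\le f(\bar s(\theta))$. Equality implies $\bar s(\theta)\in\mathcal E$.*

*(d) Let $K\subset\mathcal S$ be compact and let $c\notin\ell(\mathcal L)$. For small $\delta$, a $\delta$-orbit in $K$ that starts in $\{f\ge c\}$ remains in that set.*

*Proof.* Let $H=-\partial_\theta^2L(s,\hat\theta(s))$, which is positive semidefinite, and let $v=\partial\hat\theta(s)h(s)$. Differentiating $\partial_\theta L(s,\hat\theta(s))=0$ gives $(\partial\phi)^\top=H\,\partial\hat\theta$. By (M4),
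$$\nabla\ell(\hat\theta(s))=-\nabla\psi+(\partial\phi)^\top\bar s(\hat\theta(s))=(\partial\phi)^\top h(s)=Hv.$$
Thus $\langle\nabla f,h\rangle=v^\top Hv$, which is nonnegative and vanishes exactly when $Hv=0$. This proves (a).

In (b), $Hv=0$ along the solution. Hence
$$\tfrac{d}{dt}\phi(\hat\theta(x))=\partial\phi\,v=(\partial\hat\theta)^\top Hv=0.$$
The posterior depends on $\theta$ only through $\phi(\theta)$. So its mean is a constant $\sigma$, and $\dot x=\sigma-x$.

For (c), put $s=\bar s(\theta)$ and $\theta^+=\hat\theta(s)$. Then
$$\ell(\theta^+)-\ell(\theta)=\big[L(s,\theta^+)-L(s,\theta)\big]+\mathrm{KL}\big(q(\cdot|y;\theta)\,\big\|\,q(\cdot|y;\theta^+)\big).$$
Both terms are nonnegative. If their sum vanishes, the two posteriors agree, so $\bar s(\theta^+)=s$.

For (d), part (a) and compactness give $\eta>0$ such that $\langle\nabla f,h\rangle\ge\eta$ on $K\cap\{|f-c|\le\eta\}$. If $\delta\sup_K|\nabla f|<\eta$, then $f$ increases along every $\delta$-orbit in this set. □

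**Lemma A.2.** *Let $h:\mathbb R^{n_s}\to\mathbb R^{n_s}$ be $\Lambda$-Lipschitz and let $D$ be bounded. There is $C_0$ such that, for every $\delta\in(0,1]$, the endpoints of any $\delta$-orbit in $D$ are joined, in the same order, by a $2\delta$-orbit of duration at most $C_0\delta^{-n_s}$.*

*Proof.* Partition $D$ into at most $C\delta^{-n_s}$ cells of diameter at most $\delta/(1+\Lambda)$. Let $x:[0,T]\to D$ be the orbit, and set $n=\lfloor T\rfloor$ and $i_0=0$. While $i_l<n$, let $i_{l+1}$ be the largest integer $i\le n$ such that $x(i)$ lies in the cell of $x(i_l+1)$. The indices increase strictly, and the points $x(i_l)$ with $l\ge1$ lie in distinct cells.

The path
$$t\longmapsto x(i_l+t)+t\,\big[x(i_{l+1})-x(i_l+1)\big],\qquad 0\le t\le1,$$
joins $x(i_l)$ to $x(i_{l+1})$. The added term increases $|\dot x-h(x)|$ by at most $1+\Lambda$ times the cell diameter, so the path is a $2\delta$-orbit. Concatenate these paths and append $x|_{[n,T]}$. The total duration is at most $C\delta^{-n_s}+1$. □
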